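\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tL}{\tilde{L}}
\newcommand{\hL}{\hat{L}}
\newcommand{\br}[1]{\langle #1\rangle}

\title{\bf Eliminating Bad Minima from Any Loss Landscape,\\
Even at Infinity, Without Knowing the Optimal Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{sohl2019} showed that two auxiliary parameters rid a loss of its bad
local minima if its minimum value is known to be zero. Their construction
moves the bad minima to infinity, where they still attract gradient flow.
We remove both limitations, again with two parameters. Our modified loss is
one explicit formula that evaluates the original loss twice, and it applies
to every continuous loss that is bounded below. Its local minima correspond
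exactly to the original global minima, and it has no bad minima at infinity.
For every $C^2$ loss, its gradient flow approaches the optimal value from
almost every initialization. For coercive analytic losses, all parameters
converge to a finite global minimum. Among exact black-box modifications,
two parameters and two evaluations are both the fewest possible.
\end{abstract}

\section{Eliminating bad minima, finite and at infinity}\label{sec:main}

Let $L:\R^n\to\R$ be continuous, with $L^*=\inf L>-\infty$. The value $L^*$ is
unknown and need not be attained. Independently of $L$, fix points
$q_1,q_2,\dots\in\mathbb{Q}^n$ with $|q_k|\le k$, among which every rational
point occurs infinitely often. Write $\br{v}=\sqrt{1+|v|^2}$ and
$r(a)=\exp(-a^{-4})$, with $r(0)=0$.

The auxiliary parameters are $a,b\in\R$. For an integer $k\ge1$, say that $a$
is in \emph{cell $k$} if $k<1/|a|<k+1$. Define
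\begin{align}
A&=L(\theta)+r(a)\left(\br{\theta}+e^{-b}\right),\\
B&=L(q_k)+r(a)\left(\br{\theta-q_k}+e^{-b}\right)+\frac{2}{k\sin^2(\pi/a)}
\qquad\text{for $a$ in cell $k$},
\end{align}
and put $B=+\infty$ when $a$ is in no cell. The modified loss is a soft
minimum of $A$ and $B$:
\begin{equation}\label{eq:loss}
\tL(\theta,a,b)=
\begin{cases}
A-(A-B)\exp\left(-\dfrac{ke^{-b}}{A-B}\right)&\text{if }A>B,\\[2mm]
A&\text{if }A\le B.
\end{cases}
\end{equation}

We describe minima at infinity as in \citet{josz2023}. A nonempty closed set
$S$ is a \emph{setwise local minimum} of $f$ if, for some open $U\supset S$, we
have $f(z)\le f(z')$ for all $z\in S$ and $z'\in U\setminus S$. It is
\emph{bad} if $\inf_S f>\inf f$, and \emph{at infinity} if it is unbounded.
A function is \emph{coercive} if it tends to $+\infty$ at infinity.

\begin{theorem}\label{thm:main}
For every continuous $L$ that is bounded below, the following hold.
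\begin{enumerate}
\item[(i)] $\tL$ is continuous, and it is $C^j$ if $L$ is
($1\le j\le\infty$). Moreover $\tL(\theta,0,b)=L(\theta)$ and
$\tL\ge L^*+r(a)$.
\item[(ii)] The local minima of $\tL$ are exactly the points $(\theta,0,b)$
with $L(\theta)=L^*$. All of them are global minima.
\item[(iii)] Every nonempty set $\{\tL<\ell\}$ is path-connected, and $\tL$ has
no bad setwise local minimum, bounded or at infinity.
\item[(iv)] Let $L$ be $C^2$, and write $z=(\theta,a,b)$. For Lebesgue almost
every $z(0)\in\R^{n+2}$, the gradient flow $\dot z=-\nabla\tL(z)$ satisfies
\[
\lim_{s\to\infty}\tL(z(s))=L^*,\qquad \lim_{s\to\infty}a(s)=0,\qquad
\lim_{k\to\infty}L(\theta(s_k))=L^*,
\]
where $s_k$ is the first time at which $|a|=1/k$.
\item[(v)] Let $L$ be coercive and real analytic. For almost every $z(0)$, the
flow converges to a point $(\theta^*,0,b^*)\in\R^{n+2}$ with
$L(\theta^*)=L^*$. Gradient descent from $z(0)$ also converges to such a point,
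for every constant step size below a positive threshold that depends on $L$
and $z(0)$.
\end{enumerate}
\end{theorem}

Informally, the regularizer $r$ pushes $a$ toward zero through the cells, and
cell $k$ compares $\theta$ with the probe $q_k$. If the probe is no better, it
has no effect. If it is substantially better, $a$ is caught in the cell while
$b$ grows. This sharpens the soft minimum until $\tL$ is close to $B$, which
does not involve $L(\theta)$. Then $\theta$ can slide toward $q_k$ across any
barrier of $L$. Once $\theta$ is nearly as good as the probe, $a$ is released.

Appendix~\ref{app:land} proves (i)--(iii), Appendix~\ref{app:flow} proves
(iv), and Appendix~\ref{app:finite} proves (v).

\section{Could less suffice?}\label{sec:opt}

Fix $n\ge1$. A \emph{rule with $m$ auxiliary parameters} assigns to each smooth
coercive $L$ on $\R^n$ a continuous function $\hL(\theta,u)$ on
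$\R^n\times\R^m$, in such a way that uniform convergence of the losses implies
locally uniform convergence of the modified losses. The rule is \emph{exact}
if every local minimum of $\hL$ is a global minimum of $\hL$, and the
$\theta$-components of these minima are precisely the global minima of $L$. It
\emph{uses $N$ evaluations} if for each $z=(\theta,u)$ there is a set
$X(z)\subset\R^n$ of at most $N$ points, independent of the loss, such that
$\hL_1(z)=\hL_2(z)$ whenever $L_1=L_2$ near $X(z)$. An evaluation may therefore
return derivatives of all orders.

Equation~\eqref{eq:loss} is an exact rule with $m=N=2$.

\begin{theorem}\label{thm:lower}
Consider any exact rule.
\begin{enumerate}
\item[(a)] For some $L$, the set of global minima of $\hL$ is unbounded. In
particular, the rule does not preserve coercivity.
\item[(b)] If the rule uses $N<\infty$ evaluations, then $m\ge2$ and $N\ge2$.
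\item[(c)] If it uses $N<\infty$ evaluations and $\hL$ is always
differentiable, then some $\hL$ has a critical point $(\theta,u)$ with
$L(\theta)>\min L$.
\end{enumerate}
\end{theorem}

Thus both counts in Theorem~\ref{thm:main} are optimal, and no rule of this
kind can replace ``almost every'' by ``every''. The proof is in
Appendix~\ref{app:lower}.

\section{What does this add?}

\citet{liang2018} and \citet{kawaguchi2020} removed bad local minima from
neural networks by adding exponential units, and the latter paper observed that
the new parameters can diverge. \citet{sohl2019} isolated the mechanism in the
loss $L(\theta)(1+(ae^b-1)^2)+\lambda a^2$, which requires $\min L=0$. We take
from them the idea of excluding local minima with $a\ne0$ by offering a descent
toward $b=\infty$. The $\theta$-gradient of their loss is a positive multiple
of $\nabla L$, so under gradient flow $\theta$ never leaves the trajectory it
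would have followed on $L$. Later, \citet{liang2019} obtained coercive losses
whose local minima have zero training error, for certain overparameterized
networks, and \citet{josz2023} excluded bad minima at infinity for several
structured problems. We know of no earlier finite-evaluation modification that
achieves (ii) together with (iii) or (iv) for arbitrary losses with unknown
optimal value. Part (iv) needs no coercivity, growth bound or strict saddle
condition. Part (v) covers, for example, any tanh network with squared loss and
weight decay on all parameters.

In \citep{sohl2019} every critical point is optimal.
Theorem~\ref{thm:lower}(c) shows that this feature depends on knowing $L^*$. If
$L^*=0$ is known, it is recovered by using $(1+e^{-w})\tL$ with one more
parameter $w$. Critical points then have $\tL=0$, and $z$ follows the same
curves as before at a higher speed, so (iv) persists.

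We claim no efficiency. The landscape encodes an exhaustive search, and
crossing cell $k$ can take time exponential in $k^4$. Dense sampling is
unavoidable for general global optimization from local information
\citep{stephens1998}, and benign landscapes can be hard even in natural models
\citep{furman2026}. Also, $\tL$ has decreasing paths to infinity, which
\citep{liang2019} excludes in its setting by coercivity. Here coercivity is
ruled out by Theorem~\ref{thm:lower}(a), and we show instead that these paths
create no traps.

Scanning a space with one scalar \citep{cherruault1997}, and alternating
descent with a search for a lower point \citep{levy1985}, are old ideas in
global optimization. Annealed diffusions find global minima by using noise and
a schedule \citep{geman1986}, whereas (iv) concerns plain gradient flow on a
fixed function. Our volume argument is in the spirit of \citet{rantzer2001}.
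The length estimate in Appendix~\ref{app:finite} follows the method of
\citet{loj1963}, and of \citet{absil2005} in discrete time.

\appendix

\section{All minima of $\tL$, finite or at infinity, are global}
\label{app:land}

Throughout, $c$ and $C$ are positive constants that may change from line to
line. In cell $k$ write
\[
P=\frac{2}{k\sin^2(\pi/a)},\qquad D=A-B,\qquad \tau=ke^{-b}.
\]
Note that $D$ does not depend on $b$. We have $\tL=A-\Psi(D,\tau)$, where
$\Psi=De^{-\tau/D}$ for $D>0$ and $\Psi=0$ for $D\le0$. The function $\Psi$ is
smooth on $\R\times(0,\infty)$. For $D>0$ and $x=\tau/D$,
\begin{equation}\label{eq:psi}
p:=\Psi_D=(1+x)e^{-x}\in(0,1),\quad
\Psi_{DD}=\frac{x^3e^{-x}}{\tau},\quad
\partial_b\Psi=\tau e^{-x},\quad
\partial_b^2\Psi=\tau(x-1)e^{-x}.
\end{equation}
These derivatives vanish for $D\le0$. Outside the cells, we read $\Psi$ and
every term with a factor $p$ as zero. Since $D-\tau\le\Psi\le D$ for $D>0$,
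\begin{equation}\label{eq:sand}
\min(A,B)\le\tL\le\min(A,B+\tau).
\end{equation}
In cell $k$ we have $r(a)\,|\br{\theta}-\br{\theta-q_k}|\le ke^{-k^4}\le1/k$.
Hence
\begin{equation}\label{eq:D}
D\le L(\theta)-L(q_k)-P/2,\qquad P/2\ge1/k>|a|.
\end{equation}

\paragraph{Proof of (i).}
The identity at $a=0$ is immediate, and \eqref{eq:sand} gives
$\tL\ge L^*+r(a)$. Regularity is clear inside the cells and for $|a|>1$. As $a$
approaches an endpoint of a cell, $P\to\infty$. By \eqref{eq:D}, $\tL=A$ near
every point with $|a|=1/k$.

It remains to consider $a\to0$, that is $k\to\infty$, with $(\theta,b)$ in a
bounded set. Let $L$ be $C^j$, with $0\le j<\infty$. Where $D>0$, inequality
\eqref{eq:D} and $L(q_k)\ge L^*$ give $D\le C$ and $P\le C$. Thus
$\sin^{-2}(\pi/a)\le Ck$, and the derivatives of $D$ and $\tau$ up to order $j$
are bounded by a polynomial in $k$. Also $ck\le\tau\le Ck$ and $x\ge ck$. Each
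partial derivative of $\Psi$ of order $i$ in $(D,\tau)$ has the form
$\tau^{1-i}Q(x)e^{-x}$, with $Q$ a Laurent polynomial. By the chain rule,
$A-\tL$ and its derivatives up to order $j$ are $O(e^{-ck})$. They therefore
extend continuously by zero to $a=0$, so $\tL$ is $C^j$. \qed

\paragraph{Proof of (ii).}
If $a\ne0$, then $\partial_b\tL\le-r(a)e^{-b}<0$, so the point is not a local
minimum. If $a=0$ and $L(\theta)=L^*$, it is a global minimum by (i).

Suppose $L(\theta)>L^*$. Choose a rational point $q$ and $\epsilon>0$ with
$L(q)<L(\theta)-2\epsilon$. Put $a_k=1/(k+\frac12)$, where $P=2/k$. For all
large $k$ with $q_k=q$ we have $D\ge\epsilon$ at $(\theta,a_k)$, and so
\[
\tL(\theta,a_k,b)-\tL(\theta,0,b)
\le Ce^{-k^4}-\epsilon\exp(-ke^{-b}/\epsilon)<0.
\]
Since $a_k\to0$, the point $(\theta,0,b)$ is not a local minimum. \qed

\paragraph{Proof of (iii).}
Let $A_\infty,B_\infty$ denote $A,B$ with $e^{-b}$ replaced by $0$. The loss
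$\tL$ is nonincreasing in $b$, and by \eqref{eq:sand} it tends to
$G(\theta,a)=\min(A_\infty,B_\infty)$ as $b\to\infty$. We first show that
$\{G<\ell\}$ is path-connected for $\ell>L^*$.

If $B_\infty<\ell$ at a point of cell $k$, move $\theta$ straight to $q_k$. This
does not increase $B_\infty$, and at the endpoint $A_\infty<B_\infty<\ell$ by
\eqref{eq:D}. From a point with $A_\infty<\ell$, shrink $a$ to zero, which does
not increase $A_\infty$. It thus suffices to join $(\theta,0)$ to $(\theta',0)$
when $L(\theta),L(\theta')<\ell$. Choose a rational $q$ with $L(q)<\ell$ and a
large $k$ with $q_k=q$, and use the polygonal path
\[
(\theta,0)\to(\theta,a_k)\to(\theta',a_k)\to(\theta',0).
\]
On the outer segments $A_\infty<\ell$. On the middle segment
$B_\infty\le L(q)+Cr(a_k)+2/k<\ell$.

Now take two points of $\{\tL<\ell\}$ and join their $(\theta,a)$-components by
a path in $\{G<\ell\}$. The open sets $\{\tL(\cdot,\cdot,b)<\ell\}$ increase
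with $b$ and cover this compact path, so all those with large $b$ contain it.
Raising $b$, following the path, and lowering $b$ joins the two points within
$\{\tL<\ell\}$.

Finally, let $S$ be a setwise local minimum with neighborhood $U$, and put
$\ell=\sup_S\tL\le\infty$. Then $\tL\ge\ell$ on $U\setminus S$. If $\tL$ is
constant on $S$, the points of $S$ are local minima, hence global by (ii).
Otherwise $S\cap\{\tL<\ell\}=U\cap\{\tL<\ell\}$ is nonempty, closed and open in
the connected set $\{\tL<\ell\}$, so it is that whole set. In both cases
$\inf_S\tL=L^*$. \qed

\section{Almost every gradient trajectory approaches $L^*$}\label{app:flow}

Let $L$, and hence $\tL$, be $C^2$. With $M=\tL(z(0))-L^*$, the identity
$\frac{d}{ds}\tL=-|\dot z|^2$ gives
\begin{equation}\label{eq:energy}
\int|\dot z|^2\,ds\le M,\qquad |z(s')-z(s)|\le\sqrt{M|s'-s|}.
\end{equation}
So the flow exists for all $s\ge0$, and its time-$s$ map $\Phi_s$ is injective
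and $C^1$. Since $\tL$ is even in $a$, the null set $\{a=0\}$ is invariant, and
by symmetry we may assume that $a(s)>0$ for all $s$. For $a\ge1$ we have
$\dot a<0$, so $a(s)$ is bounded above. Put $t=1/a$. Then
\begin{equation}\label{eq:ode}
\dot t=t^2\left(r'(a)\,\mu+pP'(a)\right),\qquad \frac{d}{ds}e^b\ge r(a),
\end{equation}
where
\[
\mu=(1-p)\br{\theta}+p\br{\theta-q_k}+e^{-b}\ge1,\qquad
r'(a)=4t^5e^{-t^4},\qquad
P'(a)=\frac{4\pi t^2\cot(\pi t)}{k\sin^2(\pi t)}.
\]
In particular $b$ increases. Call a trajectory \emph{failing} if
$E=\lim_{s\to\infty}\tL(z(s))$ exceeds $L^*$. In Steps 1 and 2, constants may
depend on the trajectory.

\paragraph{Step 1: on a failing trajectory, $a$ stays away from zero.}
Suppose instead that $t$ is unbounded. Choose a rational $q$ and $\epsilon>0$
with $L(q)<E-2\epsilon$. Let $k$ be large with $q_k=q$, and put
$T=e^{(k+1)^4}$.

At the first time $s_k$ with $t=k$ we have $\tL=A$, so
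$\br{\theta(s_k)}\le Me^{k^4}$. For $t\in[k,k+\frac12]$ we have $pP'\ge0$, and
\eqref{eq:ode} gives $\dot t\ge1/T$. Hence $t$ reaches $k+\frac12$ at a time
$s'\le s_k+T$, and never again falls below that value. Put $s''=s'+k^2T$. By
\eqref{eq:energy},
\[
\br{\theta(s)}\le Me^{k^4}+\sqrt{M(k^2+1)T}\le Ce^{k^4}
\qquad\text{for }s\in[s',s''],
\]
with $C$ independent of $k$.

Consider any $s\in[s',s'']$ at which $t\le k+\frac34$. There $r(a)$ and $r'(a)$
are at most $4(k+1)^5e^{-k^4-2k^3}$, and $P\le4/k$. For large $k$ it follows
that
\begin{equation}\label{eq:wall}
r'(a)\,\mu\le e^{-k^3},\qquad B\le L(q)+e^{-k^3}+4/k\le E-\epsilon.
\end{equation}
Since $A\ge\tL\ge E$, we get $D\ge\epsilon$, and therefore
$p\ge\exp(-ke^{-b(0)}/\epsilon)>e^{-k^3}$. At $t=k+\frac34$ we have
$P'=-8\pi t^2/k<-1$, so \eqref{eq:ode} would give $\dot t<0$. This is
impossible at a first arrival from below. Thus $t<k+\frac34$, and
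\eqref{eq:wall} holds, throughout $[s',s'']$.

On this interval $r(a)\ge1/T$, so \eqref{eq:ode} gives $e^{b(s'')}\ge k^2$, that
is, $\tau\le1/k$ at time $s''$. Now \eqref{eq:sand} and \eqref{eq:wall} yield
$\tL(z(s''))\le E-\epsilon+1/k<E$, a contradiction.

\paragraph{Step 2: along a failing trajectory, volume grows superexponentially.}
By Step 1, the trajectory visits finitely many cells and $r(a)\ge c$. Hence
$b\to\infty$ by \eqref{eq:ode}. Also $\min(A,B)\le\tL(z(0))$, which bounds
$\theta$. So $(\theta,a)$ stays in a compact set $K\subset\{a>0\}$.

Let $K_+$ consist of the points of $K$ that lie in a cell and have $D\ge0$. By
\eqref{eq:D}, $P$ is bounded on $K_+$, so $K_+$ is a compact subset of finitely
many cells. By \eqref{eq:D} again, $\theta\ne q_k$ at every point of $K_+$ in
cell $k$. As $\nabla_\theta B=r(a)(\theta-q_k)/\br{\theta-q_k}$ and
$\partial_aA\ge r'(a)$, there is $\kappa>0$ such that, for all $b$,
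\begin{equation}\label{eq:kappa}
\partial_aA\ge2\kappa\ \text{ on }K,\qquad
|\nabla_\theta B|\ge2\kappa\ \text{ on }K_+.
\end{equation}
For $b\ge b(0)$, the first and second derivatives of $A$ on $K$, and of $D$ on
$K_+$, are uniformly bounded. So is $\partial_b^2\Psi$, by \eqref{eq:psi}.
Where $D>0$, the Laplacian in $z$ therefore satisfies
\begin{equation}\label{eq:lap}
-\Delta\tL=-\Delta A+p\,\Delta D+\partial_b^2\Psi+\Psi_{DD}|\nabla D|^2
\ge-C+\Psi_{DD}|\nabla D|^2.
\end{equation}
Elsewhere on the trajectory, $-\Delta\tL=-\Delta A\ge-C$.

Call a time \emph{slow} if $|\nabla\tL|\le\kappa$. By \eqref{eq:energy}, the
other times have total measure at most $M/\kappa^2$. At a slow time,
\eqref{eq:kappa} forces $a$ to be in a cell with $D>0$. Writing $\nabla'$ for
the gradient in $(\theta,a)$, we have
\[
\nabla'\tL=\nabla'A-p\nabla'D=\nabla'B+(1-p)\nabla'D.
\]
So \eqref{eq:kappa} gives $p|\nabla D|\ge\kappa$ and
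$(1-p)|\nabla D|\ge\kappa$. Hence $|\nabla D|\ge\kappa$ and $c\le p\le1-c$. By
\eqref{eq:psi}, $x$ then lies in a fixed compact subset of $(0,\infty)$, and
$\Psi_{DD}\ge ce^b$.

Thus $-\Delta\tL\ge-C$ at all times, and \eqref{eq:lap} gives
$-\Delta\tL\ge-C+ce^b$ at slow times. Let $J_s$ be the Jacobian determinant of
$\Phi_s$. Since $b\to\infty$, Liouville's formula gives
\begin{equation}\label{eq:jac}
\frac1s\log J_s(z(0))=-\frac1s\int_0^s\Delta\tL(z(\sigma))\,d\sigma
\longrightarrow\infty.
\end{equation}

\paragraph{Step 3: failing trajectories form a null set.}
Let $V\subset\R^{n+2}$ be a ball. By \eqref{eq:energy} and a change of
variables, for integers $j\ge1$,
\[
\int_VJ_j\,dz=\operatorname{vol}\Phi_j(V)\le C_V\,j^{(n+2)/2}.
\]
Hence $\sum_je^{-j}J_j$ is integrable on $V$, and so finite almost everywhere.
By \eqref{eq:jac} this sum is infinite at every failing initialization with
$a\ne0$. Therefore $\tL(z(s))\to L^*$ for almost every $z(0)$.

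On such a trajectory, $\tL\ge L^*+r(a)$ forces $a\to0$. So $s_k$ exists for
large $k$ and tends to infinity, and
$L^*\le L(\theta(s_k))\le A(z(s_k))=\tL(z(s_k))\to L^*$. This proves (iv). \qed

\section{For coercive analytic $L$, all parameters converge}\label{app:finite}

Fix a trajectory with $a>0$ that satisfies (iv). Write $g=L-L^*$ and
$R=r(a)(\br{\theta}+e^{-b})$, so that $A=L+R$. On $(0,\frac15)$ define
\[
\omega(y)=y\left(\log\tfrac1y\right)^{5/4},\qquad
\varphi(y)=4\left(\log\tfrac1y\right)^{-1/4},
\]
and put $\omega(0)=0$. The function $\omega$ is increasing, and it is
subadditive because $\omega(y)/y$ decreases. Since $\varphi'=1/\omega$, the
function $\varphi$ is increasing and concave.

The gradient inequality of \citet{loj1963} states that for a real analytic $L$
and any $\theta_0$, there are $c>0$ and $\alpha\in(0,1)$ with
$|\nabla L|\ge c|L-L(\theta_0)|^\alpha$ near $\theta_0$. Finitely many such
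neighborhoods of minimizers cover the compact set $\{g=0\}$, and by coercivity
they cover $\{g<\delta\}$ for small $\delta$. We may thus choose
$\delta\in(0,\frac1{10})$ so that, whenever $g<\delta$, $0<a<\delta$ and
$b>b(0)-1$,
\begin{equation}\label{eq:small}
g\le\omega(g)\le|\nabla L|,\qquad
|\nabla_\theta R|\le R\le\omega(R)\le\partial_aR\le a^2/4.
\end{equation}
The second chain uses $\partial_aR=4a^{-5}R$ and $r(a)\le R\le Cr(a)$. Define
the open set
\[
\Omega=\{g(\theta)<a<\delta,\ b>b(0)-1\}.
\]
By \eqref{eq:D}, $\tL=A$ on $\Omega$.

\paragraph{The trajectory enters $\Omega$.}
Suppose it does not. For large $k$, consider the time interval starting at
$s_k$ during which $t$ increases from $k$ to $k+1/k$. On it
$B\ge L^*+2k/\pi^2>\tL$. By \eqref{eq:sand}, $A<B$, so $\tL=A$ near these
points and $g\le\tL-L^*<\delta$. As the trajectory is outside $\Omega$, we must
have $g\ge a$. Then \eqref{eq:small} gives
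$|\dot\theta|\ge a-a^2/4\ge1/(4k)$. Meanwhile
$\dot t=t^2\partial_aR\le Ck^7e^{-k^4}$, so the interval has length at least
$ck^{-8}e^{k^4}$. By \eqref{eq:energy}, $M\ge ck^{-10}e^{k^4}$, which is false
for large $k$.

\paragraph{It stays in $\Omega$ and has finite length.}
In $\Omega$, $a$ decreases and $b$ increases. By \eqref{eq:small},
$\dot g=-\nabla L\cdot(\nabla L+\nabla_\theta R)\le-\frac12g^2+\frac12R^2$, and
so
\[
\frac{d}{ds}(a-g)\ge-\tfrac12(a^2-g^2)\ge-\delta(a-g).
\]
Hence $a-g$ remains positive, and the trajectory remains in $\Omega$. There
$F=A-L^*=g+R$ lies in $(0,\frac15)$, and
\begin{equation}\label{eq:KL}
\omega(F)\le\omega(g)+\omega(R)\le|\nabla L|+\partial_aR
\le|\nabla_\theta A|+2\partial_aR\le3|\nabla A|.
\end{equation}
Therefore $-\frac{d}{ds}\varphi(F)=|\nabla A|^2/\omega(F)\ge|\dot z|/3$. Since
$\varphi>0$, the trajectory has finite length and converges. Its limit has
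$a=0$ and $g=0$.

\paragraph{Gradient descent.}
Gradient descent with step size $\eta$ is Euler's method for the flow of a
$C^1$ vector field, so it converges to the flow on bounded time intervals as
$\eta\to0$. For all small $\eta$, some iterate therefore lies in $\Omega$. Let
$H\ge1$ bound $|\nabla A|$, $\|\nabla^2A\|$ and $\|\nabla^2L\|$ within distance
$1$ of $\Omega$, and take $\eta\le1/H$.

Consider a step from $z\in\Omega$ to $z_+$, and put
$v=\nabla L+\nabla_\theta R$. Taylor's theorem and \eqref{eq:small} give
\[
g_+\le g-\eta\nabla L\cdot v+\tfrac\eta2|v|^2
=g-\tfrac\eta2|\nabla L|^2+\tfrac\eta2|\nabla_\theta R|^2
\le g-\tfrac\eta2g^2+\tfrac\eta2R^2.
\]
As before, $a_+-g_+\ge(1-\eta\delta)(a-g)>0$, so $z_+\in\Omega$. Taylor's
theorem also gives $F-F_+\ge\frac\eta2|\nabla A|^2$. By concavity and
\eqref{eq:KL},
\[
\varphi(F)-\varphi(F_+)\ge\frac{F-F_+}{\omega(F)}\ge\frac{|z_+-z|}{6}.
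\]
Summing shows that the iterates converge. Their steps tend to zero, so
$r'(a)\le\partial_aR\to0$. Hence $a\to0$, and $g<a$ gives $g\to0$. This proves
(v). \qed

\section{Two parameters and two evaluations are necessary}\label{app:lower}

We first check that \eqref{eq:loss} is a rule in the sense of
Section~\ref{sec:opt}. Its partial derivatives with respect to $A$ and $B$ are
$1-p$ and $p$, so $\sup|\tL_1-\tL_2|\le\sup|L_1-L_2|$. It evaluates $L$ only at
$\theta$ and $q_k$, and it is exact by Theorem~\ref{thm:main}(ii).

Now fix an arbitrary exact rule. All losses below are smooth and coercive.

\paragraph{Proof of (a).}
Given any $\theta_0\in\R^n$, choose $\theta_1$ at distance $3$ from it and set
$L=|\theta-\theta_0|^2|\theta-\theta_1|^2$. By exactness,
\[
Z(\theta_0)=\{u\in\R^m:(\theta_0,u)\text{ minimizes }\hL\}
\]
is nonempty. We claim that if a bounded open set $W\subset\R^m$ meets
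$Z(\theta_0)$, then so does $\partial W$.

Otherwise, the compact set $K=\{|\theta-\theta_0|\le1\}\times\overline W$
contains a global minimum of $\hL$, and by exactness its boundary contains
none. Thus $\min_K\hL<\min_{\partial K}\hL$. Subtract from $L$ a small smooth
bump that is positive at $\theta_1$ and supported within distance $1$ of it,
and call the result $L'$. By continuity of the rule, the strict inequality
persists for $\hL'$, which therefore has a local minimum in the interior of
$K$. At that point $L'(\theta)\ge0>\min L'$, contradicting exactness.

The claim excludes $m=0$, where we could take $W=\R^0$ with empty boundary. For
$m\ge1$, applying it to large balls shows that $Z(\theta_0)$ is unbounded. \qed

\paragraph{Proof of (b).}
For a closed ball $V\subset\R^n$ of positive radius, let $O_V$ be the set of $z$
such that $\hL_1(z)\ne\hL_2(z)$ for some losses $L_1,L_2$ that agree outside
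$V$. This set is open, and $z\in O_V$ implies that $X(z)$ meets $V$. Hence
\begin{equation}\label{eq:disj}
O_{V_1}\cap\dots\cap O_{V_{N+1}}=\emptyset
\qquad\text{for pairwise disjoint }V_1,\dots,V_{N+1}.
\end{equation}
The closed set $\Sigma=\bigcap_V\overline{O_V}$ has empty interior. Indeed, if
it contained an open ball, the open sets in \eqref{eq:disj} would all be dense
in that ball and would have a common point.

Every minimum $z=(\theta,u)$ of every $\hL$ lies in $\Sigma$. To see this,
given $V$, alter $L$ only inside $V$ to obtain $L'$ with
$\min L'<L'(\theta)$. If $z\notin\overline{O_V}$, then $\hL'=\hL$ near $z$. So
$z$ is a local minimum of $\hL'$, contradicting exactness.

Suppose $m=1$. Then each $Z(\theta_0)$ contains a half-line. If it did not, a
point of $Z(\theta_0)$ would lie in a bounded interval with both endpoints
outside $Z(\theta_0)$, contrary to the claim in (a). Hence the closed sets
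\[
\{\theta:\{\theta\}\times[j,j+1]\subset\Sigma\},\qquad j\in\mathbb{Z},
\]
cover $\R^n$. By Baire's theorem one of them has an interior point. Then so
does $\Sigma$, a contradiction. Thus $m\ge2$.

Suppose the rule uses at most one evaluation. For disjoint $V,V'$ the open sets
$O_V,O_{V'}$ are then disjoint, so $O_V$ misses $\overline{O_{V'}}$. It follows
that $\Sigma$ misses every $O_V$. Take losses $L_1,L_2$ that agree outside a
ball and have no global minimum in common, and let $z_i$ minimize $\hL_i$.
Both points lie in $\Sigma$, so
\[
\hL_2(z_1)=\hL_1(z_1)\le\hL_1(z_2)=\hL_2(z_2).
\]
Then $z_1$ minimizes both $\hL_1$ and $\hL_2$, contradicting exactness. Thus
$N\ge2$. \qed

\paragraph{Proof of (c).}
Let $z=(\theta,u)$ minimize some $\hL$, so that $\nabla\hL(z)=0$. Take pairwise
disjoint closed balls $V_1,\dots,V_{N+1}$. For each $i$, alter $L$ only inside
$V_i$ to obtain $L_i$ with $\min L_i<L_i(\theta)$. Suppose that
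$\nabla\hL_i(z)\ne0$ for every $i$, and choose a direction $v$ orthogonal to
none of these gradients. Each $\hL_i-\hL$ has a nonzero derivative at $z$ along
$v$, so it is nonzero at $z+\epsilon v$ for all small $\epsilon>0$. Such a
point lies in every $O_{V_i}$, contradicting \eqref{eq:disj}. Hence $z$ is a
critical point of some $\hL_i$, although $\theta$ does not minimize $L_i$. \qed

\end{document}
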